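# Towards the Limits of High-Order Flow Matching: Few-Step Generation by Regression Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching is trained by plain regression but samples slowly. High-order flow matching adds acceleration targets in the hope of taking fewer steps, while MeanFlow leaves plain regression behind and puts the network's own derivative into the target. We prove that no data-independent noise process, with extra regression targets of any order, gives a general few-step guarantee at polynomial cost. Assume that Learning with Errors (LWE) is subexponentially hard. If small excess risk for an objective guarantees sampling in $d^{1/8}$ steps in dimension $d$, then no polynomial-size algorithm can fit that objective in general, even when it is handed the weights of an accurate flow matching model of the data. If it is handed a next-token model instead, the bound becomes $d^{1-\kappa}$ for every $\kappa>0$, and this exponent is optimal. Some hardness assumption is necessary: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, one step suffices.

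## 1 Introduction

Flow matching [LCB+23, AV23, LGL23] corrupts a data point with noise and regresses onto a target computed from the two. The resulting sampler evaluates the network many times in sequence. Consistency models [SDCS23] and MeanFlow [GDB+25] sample in one step, but their targets depend on the network being trained.

Cao, Chen, Song and Zhang [CCSZ25] combine MeanFlow with a second idea, which is to regress onto acceleration as well as velocity. They argue from Taylor's theorem that higher order permits fewer steps, and they study the circuit complexity of the resulting sampler. Their work raises the question of whether richer targets could do the job alone:

> *Is there any noise process, with any list of regression targets, that can be fitted efficiently and whose fit guarantees few-step sampling?*

Known step lower bounds [XP26, KW26, CW26] do not settle this, because each fixes the noise process. We study the circuit complexity of the regression problem itself. To separate this from the difficulty of learning from samples, we give the fitting algorithm the weights of an accurate many-step model, which it may use in any way.

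- **Feasibility (Theorem 3.1).** One regression objective guarantees one-step sampling for every distribution. It can be fitted efficiently if $\mathsf{NP}\subseteq\mathsf{P/poly}$, so a negative answer needs a hardness assumption.
- **Hardness for flow models (Theorem 4.8).** This is our main result. Under subexponential LWE, no objective both guarantees sampling in $d^{1/8}$ steps and can be fitted efficiently from a flow matching model.
- **Optimal exponent for next-token models (Theorem 4.9).** When the given model is autoregressive, the same holds for $d^{1-\kappa}$ steps.

**Roadmap.** Section 2 sets up the model. Section 3 treats feasibility, and Section 4 presents the lower bounds. Section 5 discusses their scope, and Section 6 concludes.

## 2 Preliminary

This section defines regression schemes, the two properties we ask of them, and the hardness assumption.

### 2.1 Notation

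For bit strings, $u\preceq v$ means that $u$ is a prefix of $v$, and $v_{\le i}$ is the prefix of length $i$. Circuits are Boolean, non-uniform and possibly randomized. They handle reals in fixed point with polynomially many digits.

A quantity is *negligible* if it is eventually below every inverse polynomial in $d$. We write $X\approx_c X'$ if polynomial-size circuits distinguish $X$ from $X'$ with negligible advantage. All statements are for large $d$. Data lie in the grid
$$\mathcal X_d:=\big([-1,1]\cap 2^{-\lceil\log_2 d\rceil}\mathbb Z\big)^d .$$

### 2.2 Regression Schemes

**Definition 2.1 (Regression scheme).** A *scheme* is a polynomial-size randomized circuit that maps $x\in\mathcal X_d$ to an input $Z$ and a target $Y\in[-1,1]^m$ whose first $d$ coordinates are $x$. A *network* is any function $f$ from inputs to $[-1,1]^m$. For $x\sim p$, its *excess risk* is
$$\mathcal E_p(f):=\mathbb E\|f(Z)-\mathbb E[Y\mid Z]\|_2^2 .$$

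For the trajectory $z_t=\alpha_tx+\beta_t\epsilon$ and $Z=(z_t,t)$, predicting the velocity is an affine reparametrization of predicting $x$. The other coordinates of $Y$ may hold the acceleration or any higher derivative, after clipping and rescaling. The definition therefore covers the conditional second-order flow matching loss of [CCSZ25]. It also covers non-Gaussian priors, nonlinear interpolants, momentum variables and masking.

**Definition 2.2 (Soundness).** A *$T$-step sampler* evaluates $f$ on $T$ successive batches of polynomially many inputs, with arbitrary computation in between, and outputs $\hat x$. A scheme is *sound with $T$ steps* if there are such a sampler and a constant $a$ with the following property. For all $p$ and $f$ with $\mathcal E_p(f)\le d^{-a}$, one can couple $\hat x$ with $x\sim p$ so that $\|\hat x-x\|_\infty<1/2$ with probability at least $1/2$.

**Definition 2.3 (Teachers).** A *flow teacher* for $p$ is a circuit $\mathsf T$ such that, for every $\gamma\in[0,d^2]$ and $y=\gamma x+\epsilon$ with $\epsilon\sim\mathcal N(0,I_d)$,
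$$\mathbb E\|\mathsf T(y,\gamma)-\mathbb E[x\mid y]\|_2^2\le d^{-\log d}.$$
A *next-token teacher* for $p$ on $\{\pm1\}^d$ is a circuit computing the law of $x_{i+1}$ given $x_{\le i}$.

A flow teacher is the marginal velocity in denoiser form. For $\gamma>d^2$, rounding already recovers $x$.

**Definition 2.4 (Solvability).** Fix a kind of teacher. A scheme is *solvable* if for every constant $a$ there is a polynomial-size circuit $\mathcal A$ with the following property. For every $p$ and every teacher $\mathsf T$ for $p$ of size at most $d^a$, the network $\mathcal A(\mathsf T,\cdot)$ has excess risk at most $d^{-a}$, on average over the coins of $\mathcal A$.

The solver receives the full description of $\mathsf T$. Any polynomial-time training procedure followed by a forward pass is an allowed solver.

### 2.3 Hardness Assumption

**Assumption 2.5 (Subexponential LWE [Reg09]).** There is $\kappa_0\in(0,1)$ such that the following holds for all large $k$ and all $2\le q\le2^{k^{\kappa_0}}$. Circuits of size $2^{k^{\kappa_0}}$ distinguish samples $(\mathbf a_i,\langle\mathbf a_i,\mathbf s\rangle+e_i \bmod q)$ from uniform with advantage at most $2^{-k^{\kappa_0}}$. Here $\mathbf s,\mathbf a_i\in\mathbb Z_q^k$ are uniform, and the $e_i$ are discrete Gaussians of width $\sqrt k$ truncated to $[-k,k]$.

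## 3 Feasibility of One-Step Regression

Soundness alone places no limit on the number of steps. The following scheme replaces Gaussian noise by a random hash that isolates one data point.

**Theorem 3.1 (One-step regression, informal version of Theorem C.1).** Some scheme is sound with one step. It is solvable if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## 4 Circuit Complexity of Few-Step Regression

We define the hard distributions, show that solvability restricts what the regression function depends on, and derive the step bounds.

### 4.1 Hard Distributions

**Definition 4.1 (Trees).** A *tree* is a set $I\subseteq[n]$ together with a function $H:\{0,1\}^{<n}\to\{0,1\}$. A string $v$ is *valid* if $v_i=H(v_{<i})$ for all $i\in I$ with $i\le|v|$. The law $\mu_{I,H}$ is uniform on valid strings of length $n$. In a *random tree*, $I$ and $H$ are independent and uniform.

**Definition 4.2 (Admissible embedding).** Fix a kind of teacher and let $d^{\Omega(1)}\le n\le d$. Let $\mathsf{Emb}:\{0,1\}^n\to\mathcal X_d$ be a polynomial-size randomized circuit in which each output coordinate has a fixed absolute value, at least $1/2$. It is *admissible* if polynomial-size circuits can do the following.

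- **(E1)** Recover $b$ from the signs of $\mathsf{Emb}(b)$.
- **(E2)** Turn a circuit for the next-bit probabilities of any law $\mu$ into a teacher for $\mathsf{Emb}(\mu)$.
- **(E3)** Produce a teacher for the law of $x=\mathsf{Emb}(b)$, with $b$ uniform, conditioned on given prefixes of $b$ and of $x$.

For next-token teachers, $x_i=(-1)^{b_i}$ is admissible with $n=d$. For flow teachers we need a code whose bits emerge from Gaussian noise one at a time.

**Lemma 4.3 (Embedding, informal version of Lemma D.2).** Flow teachers have an admissible embedding with $n=\lfloor d^{0.13}\rfloor$.

### 4.2 What a Solvable Regression Can See

Fix a scheme, an admissible embedding and a constant $\theta\in(0,1/4)$. Put
$$\lambda:=\lceil n^\theta\rceil,\qquad \ell:=500\lambda^3 .$$
Apply the scheme to $\mathsf{Emb}(b)$ with $b$ uniform, and let $\pi_z$ be the law of $b$ given $Z=z$. Take $\pi_z$ uniform if $z$ is impossible. For $u\preceq v$, let $\pi_z(v\mid u)$ be the conditional probability of the prefix $v$, and define
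$$W(u,v):=\pi_z(v\mid u)\,2^{|I\cap(|u|,|v|]|}.$$
These weights multiply along paths.

**Definition 4.4 (Dips and stops).** A *segment* is an interval of depths $[(k-1)\ell,k\ell]$. A pair $u\prec v$ with depths in one segment is a *dip* if $W(u,v)\le2^{-\lambda}$. The *stop* of $b\in\{0,1\}^n$ is its shortest prefix $v$ satisfying one of the following.

- **(S1)** $v$ ends a dip.
- **(S2)** $|v|=k\ell>0$ and $W(v_{\le(k-1)\ell},v)<2^{3\lambda}$.
- **(S3)** $|v|=n$.

The *type* of $b$ is the length of its stop. A string is *open* if it is a proper prefix of a stop. These notions depend on $z$ and $I$, but not on $H$.

At a dip, the input and the constraints so far leave $\lambda$ bits of $b$ undetermined. Later constraints may determine them. We use LWE to make those later constraints useless to a solver that holds the teacher's weights.

**Lemma 4.5 (Masking, informal version of Lemma E.1).** There is a random public circuit $g$ such that $g(V)\oplus F(V)$ is pseudorandom for every small circuit $F$ and every $V$ with enough entropy.

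Each copy of $g$ protects one depth and leaks a little information, so we cannot place one at every depth. We use two copies at a time and combine the conclusions by Helly's theorem on the line.

**Lemma 4.6 (Erasure, informal version of Lemmas F.3 to F.5).** For a solvable scheme and a random tree, the regression function is negligibly close to one that reads $H$ only on open strings.

**Lemma 4.7 (Slow progress, informal version of Lemma F.6).** A truncation of that function lets a sampler advance by only one segment per step.

### 4.3 Main Results

**Theorem 4.8 (Hardness for flow models).** Suppose Assumption 2.5 holds. Take any scheme that is solvable from flow teachers, and any sampler with at most $d^{1/8}$ steps. Then there are a distribution $p$ with a polynomial-size flow teacher and a network $f$ such that:

1. $\mathcal E_p(f)$ is negligible;
2. except with negligible probability, the sampler's output is at $\ell_\infty$ distance at least $1/2$ from the support of $p$.

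In particular, no scheme is both solvable from flow teachers and sound with $d^{1/8}$ steps.

*Proof.* Apply Theorem F.7 with Lemma D.2 and $\theta=1/100$. Then $n/\ell=\Omega(d^{0.1261})$, which exceeds $d^{1/8}+1$. ∎

**Theorem 4.9 (Hardness for next-token models).** For every $\kappa\in(0,1)$, Theorem 4.8 holds with next-token teachers and $d^{1-\kappa}$ steps.

*Proof.* Apply Theorem F.7 with $n=d$ and $\theta=\kappa/4$. ∎

The exponent in Theorem 4.9 is optimal. On $\{\pm1\}^d$, the scheme that reveals a prefix of random length is sound with $d$ steps. It is solvable by averaging continuations drawn from the teacher.

## 5 Discussion

**What higher order can buy.** Higher-order targets may improve accuracy or help on particular data. By Theorem 4.8, they cannot give a general few-step guarantee while remaining efficient to fit, even if the noise process is redesigned. The obstacle lies in the objective, since unrolling the teacher's sampler already gives a polynomial-size one-step generator. Among the ingredients of the Second-Order MeanFlow loss, it is the Jacobian-vector product in the target that takes it outside our theorem.

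**Scope.** The theorems are worst-case statements. They do not cover targets that depend on the network, learned or minibatch couplings, or guarantees that rely on the architecture. As in [XP26, KW26], soundness ranges over all accurate networks, and we do not claim that the misleading network is small.

**The exponent.** Gaussian denoising admits samplers with $\widetilde O(\sqrt d)$ evaluations [CCC+26]. We leave open where the optimal exponent for flow teachers lies between $1/8$ and $1/2$.

## 6 Conclusion

Under subexponential LWE, every regression scheme that can be fitted efficiently from a many-step model needs polynomially many sampling steps. A general few-step guarantee must therefore use something beyond a better noise process or higher-order targets. Extending the bound to minibatch couplings is a natural next problem.

---

# Appendix

**Roadmap.** Section A reviews related work, and Section B lists the tools we cite. Section C proves the feasibility result. Section D builds the embedding, Section E proves the masking lemma, and Section F proves the lower bound.

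## A Related Work

**Step complexity.** For Gaussian noise, Xun and Price [XP26] prove that $\widetilde\Omega(\sqrt d)$ score queries are needed, and they ask for bounds beyond that oracle. Kou and Wang [KW26] prove a $\widetilde\Omega(d^{1/3})$ bound on parallel rounds, and Chen and Wang [CW26] compare specific corruption processes. Those results are unconditional but concern fixed processes. Our Lemma F.6 uses the successive-exposure method of [KUW88, AGR24, KW26]. Obstructions for particular few-step constructions appear in [TSM26, HBL+26].

**Computational hardness.** Denoising can be hard when sampling is easy [MV25]. Posterior sampling for a chosen measurement can be cryptographically hard when scores are easy [GJP+24]. In our setting the scheme's designer chooses the measurement, so the reduction must handle all choices.

**Borrowed techniques.** Section C adapts isolation by hashing [VV86, JVV86]. Section D adapts recursive amplification [Val84], using the two operations of polar coding [Ari09]. Dips are the classical obstacle to sequential decoding [JB67]. Section E uses the homomorphic evaluation of [GSW13] and the ciphertext compression of [BDGM19, DGI+19]. Hiding a circuit inside a hash key follows [CCH+19].

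## B Preliminary

**Fact B.1 (Consequences of LWE).** Assumption 2.5 implies the following.

1. For every $\theta>0$, there is a polynomial-size pseudorandom generator from $n^\theta$ bits to $n$ bits [HILL99].
2. For every $c$, there is a random $\mathrm{poly}(n)$-size circuit $\phi:\{0,1\}^{<n}\to\{0,1\}$ such that circuits of size $2^{n^c}$ distinguish its truth table from uniform with advantage at most $2^{-n^c}$ [GGM86, RR97].
3. There is leveled fully homomorphic encryption [BV11]. With security parameter $k'$, it is semantically secure and evaluates circuits of any prescribed polynomial size deterministically, with negligible error probability. Its secret key and its decryption circuit have size at most $k'^{\,c_0}$, for an absolute constant $c_0$.

Let $\mathrm{guess}(V\mid A)$ be the largest probability with which a function of $A$ equals $V$.

**Fact B.2 (Leftover hash lemma [DORS08]).** Revealing a variable with at most $2^j$ values multiplies $\mathrm{guess}$ by at most $2^j$. If $\mathsf{Ext}$ is an independent universal hash with $j$ output bits, then $(A,\mathsf{Ext},\mathsf{Ext}(V))$ is within total variation $\sqrt{2^j\,\mathrm{guess}(V\mid A)}$ of $(A,\mathsf{Ext},\text{uniform})$.

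## C Feasibility of One-Step Regression

**Theorem C.1 (Formal version of Theorem 3.1).** There are a scheme and a one-step sampler whose output is within total variation $o(1)$ of $p$ whenever $\mathcal E_p(f)\le d^{-13}$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the scheme is solvable from either kind of teacher.

*Proof.* **Part 1: The scheme.** Encode $x$ as $\langle x\rangle\in\{0,1\}^N$, with $d\le N=O(d\log d)$. Put $K=3N$ and $M=N^2$. Draw $k\in\{0,\dots,K-1\}$, $B\in\mathbb F_2^{k\times N}$ and a bit $e$ uniformly. Let $c=B\langle x\rangle$ if $e=1$, and let $c$ be uniform otherwise. Set
$$Z=(k,B,c),\qquad Y=\big(x,\ e,\ e(-1)^{\langle x\rangle}\big).$$
Let $\nu$ be the law of $Z$ given $e=0$. Given $e=1$, the density of $Z$ with respect to $\nu$ is $w=2^kp\{x':B\langle x'\rangle=c\}$. So the second head of the regression function is $w/(1+w)$.

**Part 2: The sampler.** Let $\Psi(w)=\max\{0,1-|\log_2(w/M)|\}$. Evaluate $f$ at $N^4$ independent draws from $\nu$. For each draw, read $w$ off the second head and accept with probability $w\Psi(w)/(2M)$, or with probability zero if the head is outside $(0,1)$. Output the point encoded by the signs of the third head at the first accepted draw.

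Suppose first that $f$ is exact. One draw is accepted with output $x'$ with probability
$$\frac1{2M}\,\mathbb E\big[\Psi(w)\mathbf 1\{\text{output}=x'\}\mid e=1\big].$$
Given $x$, $k$ and $e=1$, we have $w=2^kp(x)+w'$ with $w'\ge0$ and $\mathbb Ew'\le1$. We use three observations.

- $\Psi$ is $3/M$-Lipschitz.
- If $\Psi(w)>0$ and $w'\le M/8$, the third head has the signs of $(-1)^{\langle x\rangle}$ with margin at least $1/3$.
- $\sum_k\Psi(2^kp(x))=1$ when $p(x)\ge4^{-N}$, and the other points have total mass at most $2^{-N}$.

Hence the accepted measure is $(p+\mathrm{err})/(2MK)$ with $\|\mathrm{err}\|_1=O(K/M)=o(1)$.

The training law dominates $\nu/2$, and the acceptance probability is $O(M)$-Lipschitz in the second head. So excess risk $\eta$ adds $O(M^2K\sqrt\eta)=o(1)$ to $\|\mathrm{err}\|_1$. Some draw is accepted with probability $1-o(1)$.

**Part 3: Solvability.** Either teacher yields a polynomial-size sampler for $p$ with any inverse-polynomial total variation error. For flow teachers, run the diffusion sampler of [CCL+23] up to $\gamma=d^2$ and round. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, approximate counting [Sto83] computes the regression function of this sampler to any inverse-polynomial accuracy. A total variation error $\delta$ changes every risk by at most $4m\delta$. ∎

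## D An Embedding for Flow Teachers

A *gadget* encodes a sign $\beta$ as a random sign vector $w$. At signal level $s$ we observe $y=sw+B_s$, where $B$ is a standard Brownian motion. For uniform $\beta$, let
$$h(y):=\frac{\mathbb E[\beta e^{\langle y,w\rangle}]}{\mathbb E[e^{\langle y,w\rangle}]},\qquad \chi(s):=\mathbb E\,h(y)^2 .$$
The posterior mean $h(y)$ is a martingale in $s$, so Itô's formula gives $\chi'(s)=\mathbb E\|\nabla h(y)\|^2$.

We build gadgets from $w=\beta$ by two operations. *Parity* writes $\beta=\beta_1\beta_2$ with $\beta_1$ uniform and encodes both factors. *Repetition* encodes $\beta$ several times independently.

These gadgets are tree-structured, so belief propagation computes their posteriors in polynomial time, even with some variables fixed. They are also symmetric: changing $\beta$ amounts to flipping a fixed set of coordinates. Put $\Lambda:=\lceil\log^3d\rceil$.

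**Lemma D.1 (Sharp threshold).** There is a gadget of length $O(\Lambda(n\Lambda)^{25/4})$ with the following properties.

1. If $s\ge\frac14$, then $\beta$ is efficiently decoded with error probability at most $e^{-\Lambda}$.
2. If $s\le\frac14(1-\frac1{4n})$, then for each coordinate $c$, the laws of $(y,w_c)$ given $\beta=\pm1$ are within total variation $4e^{-\Lambda/2}$.

*Proof.* Parity squares $\chi$, so it doubles $(\log\chi)'$.

Let $\chi_M$ correspond to $M$ repetitions of a gadget, with $\chi_0=0$. Let $h_1$ and $\bar h$ be the posterior means from the first copy and from the others. The two observations have density $1+h_1\bar h$ with respect to the product of their marginals, and $h=(h_1+\bar h)/(1+h_1\bar h)$. Write $\mathbb E_\otimes$ for the product law. Jensen's inequality over the sign of $\bar h$ gives
$$1-\chi_M=\mathbb E_\otimes\frac{(1-h_1^2)(1-\bar h^2)}{1+h_1\bar h}\ge(1-\chi_1)(1-\chi_{M-1}),$$
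$$\chi_M'=M\,\mathbb E_\otimes\frac{(1-\bar h^2)^2\|\nabla h_1\|^2}{(1+h_1\bar h)^3}\ge M(1-\chi_{M-1})^2\chi_1'.$$
The first bound implies $\chi_M\le M\chi_1$. Therefore
$$(\log\chi_M)'\ge(1-\chi_{M-1})^2(\log\chi_1)'.\tag{1}$$
Also $\mathbb E[h_1\mid\beta]=\beta\chi_1$. Applying Cauchy–Schwarz to $h$ and the sum of the $M$ individual posterior means gives
$$\chi_M\ge\frac{M\chi_1}{1+(M-1)\chi_1}.\tag{2}$$

For $w=\beta$ we have $(1-\chi)^2\le\chi'\le1$, so $s/(1+s)\le\chi\le s$. Thus $\chi(1/4)\ge1/15$, and $(\log\chi)'\ge2$ on $(0,1/4]$.

One *round* applies parity and then the fewest repetitions that restore $\chi(1/4)\ge1/15$. By (2), at most $16$ repetitions are needed. A round therefore multiplies the length by at most $32$. By (1) and minimality, it multiplies $(\log\chi)'$ on $(0,1/4]$ by at least $2(14/15)^2>2^{4/5}$.

Use the least number $j$ of rounds with $2^{4j/5}\ge16n\Lambda$. Then $\chi(s_-)\le e^{-2\Lambda}$ at $s_-=\frac14(1-\frac1{4n})$. Finally, repeat the gadget $450\Lambda$ times. Hoeffding's inequality for the sum of the posterior means gives property 1.

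At $s_-$ we still have $\chi\le e^{-\Lambda}$, so the two laws of $y$ are within $\mathbb E|h|\le e^{-\Lambda/2}$. The densities $\varphi_\pm$ of $y_c$ given $w_c=\pm1$ are at total variation distance at least $1/4$, so for all reals $\alpha_\pm$,
$$\int|\alpha_+\varphi_++\alpha_-\varphi_-|\ge\tfrac14(|\alpha_+|+|\alpha_-|).$$
Revealing $w_c$ thus multiplies the distance by at most $4$. Data processing extends the bound to $s<s_-$. ∎

**Lemma D.2 (Formal version of Lemma 4.3).** Let $n=\lfloor d^{0.13}\rfloor$, let $\nu\in[\frac1{4n},\frac1{2n}]$ be a power of two, and put $a_i=1-(i-1)\nu$. Let block $i$ of $\mathsf{Emb}(b)$ be $a_i$ times an independent gadget for $(-1)^{b_i}$, and pad with ones. This embedding is admissible for flow teachers.

*Proof.* The blocks fit because $0.13\cdot29/4<1$. Property (E1) is immediate. Property (E3) follows from belief propagation, since the blocks are then independent.

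For (E2), block $i$ has signal level $\gamma^2a_i^2$. Let $i$ be the first block with level below $1/4$, or $i=n$ if there is none. Earlier blocks satisfy property 1 of Lemma D.1, and later blocks satisfy property 2.

Let $\mu'$ agree with $\mu$ on the first $i$ bits and be uniform afterwards. For each $c$, the laws of $(y,x_c)$ under $\mu$ and $\mu'$ are within $4ne^{-\Lambda/2}$.

The teacher decodes $b_{<i}$, asks the next-bit circuit for the law of $b_i$, and computes $\mathbb E_{\mu'}[x\mid y,b_{<i}]$ by belief propagation. Under $\mu'$ its excess risk per coordinate is at most $4ne^{-\Lambda}$. Under $\mu$ its total excess risk is therefore $O(dne^{-\Lambda/2})$. Polynomially many digits make rounding errors exponentially small, so the error is below $d^{-\log d}$. ∎

## E Masking from LWE

**Lemma E.1 (Formal version of Lemma 4.5).** Suppose Assumption 2.5 holds. Fix a constant $a$ and let $t\le n$. There is a random polynomial-size circuit $g:\{0,1\}^t\to\{0,1\}^n$, drawn together with a set $O$ of at most $2^{\lambda/4}$ strings, with the following properties.

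1. For each $v$, we have $g(v)\in O$ except with negligible probability.
2. Let $(A,F,V)$ be independent of $g$, where $A$ has polynomial length and $F:\{0,1\}^t\to\{0,1\}^n$ is a deterministic circuit of size at most $n^a$. If $\mathrm{guess}(V\mid A,F)\le2^{-\lambda/2}$, then
$$(A,\ g,\ g(V)\oplus F(V))\approx_c(A,\ g,\ \text{uniform}).$$

*Proof.* We construct a circuit $g_F$ for each $F$, and take $g=g_0$ for the zero circuit.

**Part 1: Keys.** Let $k=\lceil\lambda^{1/4}\rceil$ and $q=2^{\lfloor k^{\kappa_0}\rfloor}$, so that $q^k\le2^{\lambda/8}$. Encrypt a fixed-length description of $F$ using Fact B.1(3), with $k'=\lfloor k^{\kappa_0/(2c_0)}\rfloor$ and secret key $\mathsf{sk}$. Decryption then needs $O(k^{\kappa_0/2})$ NAND gates.

Let $w=(k+n)\log_2q$ and $\mathbf G=I_{k+n}\otimes(1,2,\dots,q/2)$. Let $\mathbf G^{-1}$ denote binary decomposition, so that $\mathbf G\mathbf G^{-1}(\mathbf C)=\mathbf C$. Draw $\mathbf S\in\mathbb Z_q^{n\times k}$ uniformly. For each bit $\beta$ of $\mathsf{sk}$, publish
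$$\mathbf C=\begin{pmatrix}\mathbf A\\ \mathbf S\mathbf A+\mathbf E\end{pmatrix}+\beta\,\mathbf G,$$
with fresh uniform $\mathbf A\in\mathbb Z_q^{k\times w}$ and LWE noise $\mathbf E$. Also publish the public key, the encryption of $F$, a uniform $\rho\in\mathbb Z_q^n$, and a universal hash $\mathsf{Ext}$ with $\lfloor\lambda/8\rfloor$ output bits.

LWE, applied to each row of $\mathbf S$, makes the matrices $\mathbf C$ pseudorandom. Semantic security then shows that the published data for any two circuits $F$ are indistinguishable.

**Part 2: Evaluation.** On input $v$, evaluate a universal circuit homomorphically to obtain encryptions of the $n$ bits of $F(v)$. Then run their decryptions on the matrices $\mathbf C$, as follows.

With $\mathbf T=(-\mathbf S\ \ I_n)$, each matrix satisfies $\mathbf T\mathbf C=\beta\,\mathbf T\mathbf G+\mathbf E$. A known bit $\beta$ is represented by $\beta\mathbf G$. The operation $\mathbf G-\mathbf C\mathbf G^{-1}(\mathbf C')$ represents NAND and multiplies the largest noise entry by at most $w+1$. This gives matrices $\mathbf C_i$ representing $F(v)_i$.

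With $\mathbf u_j$ the $j$-th unit vector, put
$$\begin{pmatrix}\mathbf a_v\\ \mathbf b_v\end{pmatrix}:=\sum_{i=1}^n\mathbf C_i\,\mathbf G^{-1}\!\big(\tfrac q2\mathbf u_{k+i}\big),\qquad \mathbf a_v\in\mathbb Z_q^k .$$
Multiplying by $\mathbf T$ gives $\mathbf b_v=\mathbf S\mathbf a_v+\frac q2F(v)+\mathbf e$, where
$$\|\mathbf e\|_\infty\le nwk(w+1)^{O(k^{\kappa_0/2})}\le\sqrt q .$$
Let $\mathrm{msb}$ take the most significant bit of each coordinate, and let $\mathsf{PRG}$ come from Fact B.1(1). Define
$$g_F(v):=\mathrm{msb}(\mathbf b_v+\rho)\oplus\mathsf{PRG}(\mathsf{Ext}(v)).$$
Since $\rho$ is uniform, the noise changes a leading bit with probability $O(n/\sqrt q)$. So for each $v$, except with negligible probability,
$$g_F(v)\oplus F(v)=\mathrm{msb}(\mathbf S\mathbf a_v+\rho)\oplus\mathsf{PRG}(\mathsf{Ext}(v)).\tag{3}$$
The right side takes at most $2^{\lambda/4}$ values. Taking $F=0$ proves property 1.

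**Part 3: Security.** We may replace $g$ by $g_F$, because $(A,F,V)$ can be fixed as non-uniform advice. We then replace $g_F(V)\oplus F(V)$ by the right side of (3).

Given $A$, $F$, all keys other than $\mathsf{Ext}$, and $\mathbf a_V$, the guessing probability of $V$ is at most $2^{-3\lambda/8}$. By Fact B.2, $\mathsf{Ext}(V)$ is within $2^{-\lambda/8}$ of an independent uniform seed. The generator now makes the last component indistinguishable from uniform. Finally, replace $g_F$ by $g$. ∎

## F Circuit Complexity of Few-Step Regression

Throughout this section, Assumption 2.5 holds, the embedding is admissible and the scheme is solvable.

### F.1 Two Preparations

**Lemma F.1 (Stops come from dips).** Let $b$ and $I$ be independent and uniform. The probability that the stop of $b$ satisfies (S2) but not (S1) is at most $n2^{-\lambda}$.

*Proof.* Suppose this happens in a segment running from $u$ to $v$. Every $u'$ between them satisfies $W(u,u')>2^{-\lambda}$ and $W(u,u')=W(u,v)/W(u',v)<2^{4\lambda}$.

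Given $(Z,b)$, the process $\log_2W(u,u')$ is a fixed sequence plus a sum of independent fair bits. Split the segment into $\lambda$ stretches of length $500\lambda^2$. On each stretch, a binomial variable must lie in a fixed interval of length $10\lambda$. This has probability at most $(10\lambda+1)/\sqrt{500\lambda^2}\le1/2$. Multiply over stretches and sum over segments. ∎

**Lemma F.2 (Efficient continuation).** For every constant $a$ and every $t\le n$, there is a polynomial-size circuit $\mathsf C(z,v;\omega)$, with coins $\omega$, that outputs an extension of $v\in\{0,1\}^t$ and has the following property. For uniform $b$, the pair $(Z,\mathsf C(Z,b_{\le t};\omega))$ is within total variation $d^{-a}$ of $(Z,b)$.

*Proof.* Sample the coordinates of $x$ in order. By (E3), we can build a teacher for the law of $x$ given $b_{\le t}$ and $x_{<c}$. The target contains $x$, so the solver applied to this teacher estimates $\mathbb E[x_c\mid Z,b_{\le t},x_{<c}]$ with any inverse-polynomial mean-square error $\eta$.

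Since $|x_c|$ is fixed and at least $1/2$, this gives the conditional law of $x_c$ with expected error at most $\sqrt\eta$. The joint error is at most $d\sqrt\eta$. Decode by (E1), and overwrite the first $t$ bits with $v$. ∎

### F.2 Erasing Two Types

Let $\mathbb P$ be the experiment that draws a random tree, then $b\sim\mu_{I,H}$, and then $(Z,Y)$. Equivalently, $b$ and $I$ are independent and uniform, and $H$ is uniform subject to $b$ being valid.

For $J\subseteq[n]$, let $\tau=\tau_J(b,z,I)$ be the type of $b$ if that type lies in $J$, and let $\tau=n$ otherwise. Define
$$R^J:=2^{|I\cap[\tau]|}\,\mathbf 1\{b_{\le\tau}\text{ is valid}\}.$$
Let $\mathbb E_0$ average over uniform $b$ and the resulting $(Z,Y)$, with the tree fixed. Put
$$D^J(z):=\mathbb E_0[R^J\mid Z=z],\qquad N^J(z):=\mathbb E_0[R^JY\mid Z=z],\qquad f^J:=N^J/D^J .$$
We set $f^J(z)=0$ if $z$ is impossible or $D^J(z)=0$. Then $f^\emptyset$ is the regression function of $\mathsf{Emb}(\mu_{I,H})$.

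Given $z$ and $I$, let $H_0$ be the restriction of $H$ to open strings. Let $H_t$ be its restriction to the stops of length $t$ and their extensions. Averaging $R^\emptyset$ over $(H_t)_{t\in J}$ gives $R^J$. In particular, $f^J(z)$ does not depend on those parts of $H$.

**Lemma F.3 (Two types).** For $|J|\le2$, the quantity $\mathbb E_{\mathbb P}\|f^J(Z)-f^\emptyset(Z)\|_2^2$ is negligible, uniformly in $J$.

*Proof.* **Part 1: Optimal risks.** Define
$$\Phi^J(I,H):=\min_f\ \mathbb E_0\big[R^J\|f(Z)-Y\|_2^2\big].$$
The minimizer is $f^J$. By the averaging property above, the mean of $\Phi^J$ over a random tree is $\mathbb E_{\mathbb P}\|f^J(Z)-Y\|_2^2$. So the quantity in the lemma is $\mathbb E\Phi^J-\mathbb E\Phi^\emptyset$. We bound it by $O(md^{-a})$ for an arbitrary constant $a$.

**Part 2: Keyed trees.** Draw independently a uniform $I$, a circuit $\phi$ from Fact B.1(2), and circuits $g_t$ for $t\in J$ from Lemma E.1. Call this tuple $\mathsf{key}$. For $r\in\{0,1\}^n$, define
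$$H(u):=\phi(u)\oplus r_{|u|+1}\oplus\bigoplus_{t\in J,\ t\le|u|}g_t(u_{\le t})_{|u|+1}.\tag{4}$$
A string $b$ is valid exactly when $r_j=\sigma_j(b)$ for all $j\in I$, where
$$\sigma_j(b):=b_j\oplus\phi(b_{<j})\oplus\bigoplus_{t\in J,\ t<j}g_t(b_{\le t})_j .$$

Both $\Phi^J$ and $\Phi^\emptyset$ are at most $4m2^n$. They can be computed from $I$ and the truth table of $H$ by circuits of size $2^{\mathrm{poly}(n)}$, where the polynomial depends only on the scheme and the embedding. Choose $\phi$ to fool such circuits. Then their means over keyed trees with uniform $r$ differ negligibly from their means over random trees.

Next take the circuits $\mathsf C$ of Lemma F.2. Last, choose the size bound in Lemma E.1 to accommodate $\mathsf C$ and $n$ copies of $\phi$. Neither $\phi$ nor $\mathsf C$ depends on the $g_t$, so these choices are not circular.

**Part 3: Two experiments.** Draw $\mathsf{key}$, an independent uniform $b$, and $(Z,Y)$.

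- In *Real*, set $r_j=\sigma_j(b)$ for $j\in I$.
- In *Cut*, do so only for $j\in I\cap[\tau_J]$.

All other bits of $r$ are uniform. Relative to an independent uniform $r$, these experiments have densities $R^\emptyset$ and $R^J$.

Build a teacher from $(\mathsf{key},r)$ by (E2), and let $f$ be the solver's network for that teacher. Its risk in Real is at most $\mathbb E\Phi^\emptyset+d^{-a}$. Its risk in Cut is at least $\mathbb E\Phi^J$. It remains to show that the two risks are close.

For a coordinate $i\le m$, let $\xi$ be a random sign with conditional mean $\mathbb E[Y_i\mid Z,b]$. That coordinate contributes $\mathbb E[f_i^2-2f_i\xi]+\mathbb EY_i^2$ to the risk. It therefore suffices to show that polynomial-size circuits distinguish the two laws of
$$(Z,\xi,\mathsf{key},r)\tag{5}$$
with advantage $O(d^{-a})$.

**Part 4: Indistinguishability.** The experiments agree unless the type is some $t\in J$ with $t<n$. Fix such a $t$, restrict to that event, and put $V=b_{\le t}$.

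By Lemma F.1, up to negligible probability the event splits into events $G_s$ for $s<t$. On $G_s$, the earliest dip ending at $V$ starts at depth $s$. Each $G_s$ is determined by $(Z,I,V)$.

Replace $b$ by $\mathsf C(Z,V;\omega)$, with fresh $\omega$, before drawing $\xi$ and $r$. This costs $d^{-a}$ in total variation and preserves $V$. Define the circuit $F$ by
$$F(v)_j:=b'_j\oplus\phi(b'_{<j}),\qquad b'=\mathsf C(Z,v;\omega).$$
Let $t'$ be the other element of $J$, and put $o=g_{t'}(b_{\le t'})$. If there is no other element, omit these terms. For $j>t$,
$$\sigma_j(b)=\big(g_t(V)\oplus F(V)\big)_j\oplus\mathbf 1\{t'<j\}\,o_j.\tag{6}$$
Replace $o$ by a failure symbol if it lies outside the set $O_{t'}$ of Lemma E.1. This has negligible probability, because $b$ is independent of $g_{t'}$.

Let $A=(A_1,A_2)$, where
$$A_1=(Z,I,\omega,\phi,g_{t'},b_{\le s}),\qquad A_2=\big(\xi,\ o,\ (\sigma_j(b))_{j\in I\cap(s,t]}\big).$$
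The circuit $F$ is determined by $A_1$. The triple $(A,F,V)$ is independent of $g_t$, also after conditioning on $G_s$.

Given $A_1$ and $O_{t'}$, the string $V$ has law $\pi_Z(\cdot\mid b_{\le s})$. By the definition of a dip, each value compatible with $G_s$ has probability at most $2^{-\lambda-|I\cap(s,t]|}$. Meanwhile $A_2$ has at most $2^{2+\lambda/4+|I\cap(s,t]|}$ values. Hence
$$\Pr[G_s]\cdot\mathrm{guess}(V\mid A,F;\,G_s)\le2^{2-3\lambda/4}.$$

If $\Pr[G_s]\le2^{2-\lambda/4}$, discard the event. Otherwise Lemma E.1 applies under $G_s$, and we may replace $g_t(V)\oplus F(V)$ by a uniform string. By (6), the view (5) can be generated efficiently from $A$, $g_t$ and this string. The replacement turns Real into Cut.

Summing over $s$, $t$ and $i$ gives the bound. The negligible terms are uniform in these indices and in $J$, because a non-uniform distinguisher can choose the worst indices for each $d$. ∎

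### F.3 From Two Types to All Types

**Lemma F.4 (Pairs suffice).** Let $(D_t,N_t)_{t\in[n]}$ be independent, finitely supported pairs with $|N_t|\le D_t$, and let $D,N$ be their sums. For $J\subseteq[n]$, let $D^J,N^J$ be the sums with the terms in $J$ replaced by their means. Put $c^J=N^J/D^J$, with $0/0=0$. If $\mathbb E|N-c^JD|\le\eta$ whenever $|J|\le2$, then
$$\mathbb E|N-c^{[n]}D|\le29n^2\eta .$$

*Proof.* Put $X_t(c)=N_t-cD_t-\mathbb E[N_t-cD_t]$ and $\psi_t(c)=\mathbb E|X_t(c)|$. Then
$$N-c^JD=\sum_{t\in J}X_t(c^J),\tag{7}$$
and $c^J$ is independent of the pairs indexed by $J$. Conditional Jensen gives $\mathbb E\max_{t\in J}\psi_t(c^J)\le\eta$ for $|J|\le2$.

Each $\psi_t$ is convex, so the sets $\{c\in[-1,1]:\psi_t(c)\le\eta\}$ are intervals, and they meet pairwise. By Helly's theorem they share a point $c^*$.

Write $\bar c=c^{[n]}$ and $\bar D=\mathbb ED$. We may assume $\bar D>0$. Let $\Delta_t=\mathbb E|D_t-\mathbb ED_t|\le2\bar D$. For every $c$,
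$$\big|\psi_t(c)-|c-c^*|\Delta_t\big|\le\eta.\tag{8}$$
For fixed $t$ we also have the identity
$$(c^{\{t\}}-c^*)D^{\{t\}}=(\bar c-c^*)\bar D+\sum_{i\ne t}X_i(c^*).$$
By Markov's inequality, some outcome satisfies all three of $D^{\{t\}}\le4\bar D$, $\psi_t(c^{\{t\}})\le4\eta$ and $|\sum_{i\ne t}X_i(c^*)|\le4n\eta$.

Multiply the identity by $\Delta_t/\bar D$ and use (8). This gives $|\bar c-c^*|\Delta_t\le(20+8n)\eta$, so $\psi_t(\bar c)\le29n\eta$. Now apply (7) with $J=[n]$. ∎

Call an input $z$ *crowded* if, at some depth divisible by $\ell$, more than $2^{2\lambda}$ strings are both valid and open. Define $\hat f(z):=0$ for crowded $z$, and $\hat f(z):=f^{[n]}(z)$ otherwise.

**Lemma F.5 (Accuracy).** The quantity $\mathbb E_{\mathbb P}\|\hat f(Z)-f^\emptyset(Z)\|_2^2$ is negligible.

*Proof.* Let $\mathbb Q$ draw $Z$ from its marginal law, independently of the random tree. The density of $\mathbb P$ with respect to $\mathbb Q$ is $D^\emptyset(Z)$. So for each coordinate $i$,
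$$\mathbb E_{\mathbb P}|f_i^\emptyset-f_i^J|=\mathbb E_{\mathbb Q}|N_i^\emptyset-f_i^JD^\emptyset|.$$
Split $D^\emptyset$ and $N_i^\emptyset$ according to the type of $b$. Given $(Z,I,H_0)$, the part of type $t$ depends only on $H_t$, so the parts are independent under $\mathbb Q$.

Apply Lemma F.4 conditionally, with $\eta$ the sum of the conditional errors over $|J|\le2$, and then average:
$$\mathbb E_{\mathbb P}|f_i^\emptyset-f_i^{[n]}|\le29n^2\sum_{|J|\le2}\mathbb E_{\mathbb P}|f_i^\emptyset-f_i^J| .$$
The right side is negligible by Lemma F.3.

It remains to bound the probability of crowding. Condition on $(b,Z,I)$. Let $v$ be open, with $|v|$ divisible by $\ell$, and let $u\ne v$ be its longest common prefix with $b$. Openness gives $W(u,v)\ge2^{-\lambda}$. So $v$ is valid with probability at most
$$2^{-|I\cap(|u|,|v|]|}\le2^\lambda\,\pi_Z(v\mid u).$$
The expected count at each such depth is therefore at most $1+n2^\lambda$. By Markov's inequality, crowding has probability $O(n^22^{-\lambda})$. ∎

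### F.4 One Segment per Step

**Lemma F.6 (Formal version of Lemma 4.7).** Use the keyed tree (4) with $J=\emptyset$ and uniform $r$. Suppose $(T+1)\ell\le n$. Run any $T$-step sampler with $\hat f$, and decode the signs of its output by (E1). The result is valid with negligible probability.

*Proof.* Fix $I$, $\phi$ and the sampler's coins. Consider an input $z$ determined by $r_{\le(k-1)\ell}$, where $k\le T$. If crowding occurs by depth $(k-1)\ell$, the answer is zero.

Otherwise at most $2^{2\lambda}$ strings $u$ at that depth are valid and open. Let $j=|I\cap((k-1)\ell,k\ell]|$. By (S2), each open extension $v$ of $u$ to depth $k\ell$ has $\pi_z(v\mid u)\ge2^{3\lambda-j}$. So $u$ has at most $2^{j-3\lambda}$ such extensions. Each is valid with probability $2^{-j}$ over the next $\ell$ bits of $r$.

Thus, except with probability $2^{-\lambda}$, no string at depth $k\ell$ is both valid and open. In that case every valid stop has length at most $k\ell$, and $\hat f(z)$ is determined by $r_{\le k\ell}$.

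Define an ideal run that answers zero in the exceptional case. By induction, its first $k$ steps depend only on $r_{\le k\ell}$. A union bound over the evaluations shows that it differs from the true run with negligible probability.

The ideal output is independent of the bits of $r$ beyond $T\ell$. Averaging over $I$, its decoding is valid with probability at most $\mathbb E\,2^{-|I\cap(T\ell,n]|}\le(3/4)^\ell$. ∎

**Theorem F.7 (General lower bound).** For every $T$-step sampler with $(T+1)\ell\le n$, there are a distribution $p$ with a polynomial-size teacher and a network satisfying conclusions 1 and 2 of Theorem 4.8.

*Proof.* Let $p=\mathsf{Emb}(\mu_{I,H})$. By Lemma F.5, $\mathcal E_p(\hat f)$ has negligible mean over random trees. It is computable from $I$ and the truth table of $H$ in size $2^{\mathrm{poly}(n)}$. For a suitable $\phi$, it therefore also has negligible mean over the keyed trees of Lemma F.6.

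So some keyed tree makes both the excess risk and the probability of a valid output negligible. Its distribution has a polynomial-size teacher by (E2). A point at $\ell_\infty$ distance less than $1/2$ from the support has the signs of a support point, and so decodes to a valid string. ∎
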